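\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Localization from Adaptively Sampled Distances:\\ How Many Rounds Does the Minimax Rate Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ squared distances among $n$ points of $\R^d$ are measured with independent Gaussian noise of variance $\nu^2$. Under uniform sampling, Zhang, Liu and Lei bounded the error per entry of the SVD-MDS approach by a multiple of $(\zeta+\nu)\sqrt{dn/m}$, where $\zeta$ is the largest squared distance. Their lower bound has order $\nu\sqrt{dn/m}$. We determine when the smaller rate can be attained for \emph{all} point clouds, with no assumption on size, coherence or conditioning. In our model the pairs are chosen in $k$ adaptive rounds, any pair may be measured repeatedly, and success is required with probability $0.9$. For fixed $d\ge4$, the necessary and sufficient number of measurements has order $n^2$, $n^{3/2}$, $n^{6/5}$ and $n$ for one, two, three and at least four rounds. Below these thresholds the minimax risk is infinite, and above them a polynomial-time spectral procedure is rate optimal. For $d=3$ the exponent $6/5$ becomes $7/6$. We also settle $d\le2$, and find the dependence of the thresholds on $d$ up to a factor $\log(2d)$. Without noise, three rounds and $O(dn)$ measurements suffice. Hence, for $d\ge3$ and a linear budget, any positive amount of noise costs exactly one more round.
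\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istances} are often easier to obtain than positions. Radios estimate their mutual ranges from travel times, and kernel methods see their data only through pairwise evaluations. When all pairs are available, classical \textit{multidimensional scaling} (MDS) recovers the positions up to a rigid motion, and it is minimax optimal for well-conditioned clouds \cite{VA}. Measuring all pairs is expensive, so one usually measures a few and completes the \textit{Euclidean distance matrix} (EDM).

Zhang, Liu and Lei \cite{ZLL} analyzed the simplest completion method, the SVD-MDS approach of \cite{Drineas}. With $m$ uniformly sampled entries, noise level $\nu$ and squared distances at most $\zeta$, its error per entry is $O((\zeta+\nu)\sqrt{dn/m})$. They also proved a lower bound of order $\nu\sqrt{dn/m}$ over zero-diagonal symmetric matrices of rank about $d$, with no bound on the entries, and called for better methods at low noise. This raises a basic question. Can the error be made proportional to the noise for every point cloud, and what kind of sampling does that take?

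Earlier answers fall into three groups. The first keeps uniform sampling and assumes that the cloud is well spread. Incoherence gives exact recovery \cite{TL,Hariri}, and together with good conditioning it gives error proportional to the noise \cite{KMO,CCFMY}. The second measures all nodes against a few landmarks \cite{dST}, and its guarantees depend on how well the landmarks span the space \cite{AJP}. The third chooses measurements in the light of earlier answers \cite{KS,BGN,MM,MW,BCW,CETW}. These methods need weaker assumptions, but their number of stages grows with the rank or with $n$.

Stages are costly. The measurements of one round can be taken in parallel, while a new round requires collecting the data and distributing a new schedule. In this paper we find the required number of measurements for every number $k$ of rounds and every dimension $d$. Up to constants and at most a factor $\log(2d)$, it is $dn(n/d)^{\alpha}$ with noise and $dn(n/d)^{\beta}$ without noise. The exponents are given in Table~\ref{tab}.

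\begin{table}[h]
\centering
\caption{The exponents $\alpha=\alpha(k,d)$ and $\beta=\beta(k,d)$}\label{tab}
\begin{tabular}{ll|cccc}
 & & $k=1$ & $k=2$ & $k=3$ & $k\ge4$\\ \hline
with noise, $\alpha$ & $d=1$ & $1$ & $0$ & $0$ & $0$\\
 & $d=2$ & $1$ & $1/2$ & $0$ & $0$\\
 & $d=3$ & $1$ & $1/2$ & $1/6$ & $0$\\
 & $d\ge4$ & $1$ & $1/2$ & $1/5$ & $0$\\ \hline
without noise, $\beta$ & $d=1$ & $1$ & $0$ & $0$ & $0$\\
 & $d\ge2$ & $1$ & $1/3$ & $0$ & $0$
\end{tabular}
\end{table}

Above the noisy threshold we attain the rate $\nu\sqrt{dn/m}$ up to an absolute constant, and no number of rounds can improve it. Below the threshold the minimax risk is infinite. For fixed $d$ and a budget linear in $n$, exactly $\min(d+1,4)$ rounds are therefore needed.

The gap between three and four rounds persists for bounded clouds. Fix $d\ge3$, let $Cn\le m\le cn^{7/6}$, and suppose that $\delta:=\nu\sqrt{n/m}\le\zeta$. Up to logarithmic factors, the best achievable error in the \emph{worst} entry is $\zeta$ with two rounds, $\sqrt{\zeta\delta}$ with three, and $\delta$ with four.

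Section~\ref{sec:model} sets up the problem and the procedures. Section~\ref{sec:upper} bounds their errors and compares them with earlier work. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Localization via Adaptive Sampling}\label{sec:model}

\subsection{Problem Formulation}

Let $x_1,\dots,x_n\in\R^d$ be arbitrary, where $1\le d\le n/2$, and let $D_{ij}=\|x_i-x_j\|^2$. Points may coincide. A \emph{measurement} of the pair $\{i,j\}$ returns $D_{ij}$ plus a fresh $N(0,\nu^2)$ variable. A pair may be measured several times, and each repetition counts.

A \emph{$k$-round procedure with budget $m$} knows $n$, $d$ and $\nu$. In each round it submits a list of pairs, which may depend on earlier answers and on private randomness. The lists have total length at most $m$. The procedure then outputs an estimate $\hat D$. The minimax risk $\mathfrak R_k$ is the infimum of all $r$ for which some such procedure satisfies
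\begin{equation}\label{eq:risk}
\P\Big\{\frac1n\|\hat D-D\|_F\le r\Big\}\ge0.9\quad\text{for every }x_1,\dots,x_n\in\R^d.
\end{equation}
We define $\mathfrak R_k^\infty(\zeta)$ in the same way, with the loss $\max_{i,j}|\hat D_{ij}-D_{ij}|$ and over clouds with $\max_{i,j}D_{ij}\le\zeta$.

The letters $C$ and $c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We call an event \emph{typical} if its probability can be brought arbitrarily close to one by adjusting the constants. Each proof intersects a bounded number of typical events.

\subsection{Surveys}

Translate the cloud so that $x_1=0$, and let $G_{ij}=x_i^Tx_j=\frac12(D_{1i}+D_{1j}-D_{ij})$. At most three measurements give an unbiased Gaussian \emph{reading} of $G_{ij}$ with variance at most $\nu^2$. For $\nu>0$ put
\begin{equation}\label{eq:eta}
a=\lfloor c_0m/n\rfloor,\qquad \eta=C_0\nu/\sqrt a,
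\end{equation}
where $c_0$ is a small constant and $C_0\ge1$ is a large one.

A \emph{design} is a vector $w\in[0,\infty)^n$. The nodes in its support are its \emph{landmarks}, and its \emph{mass} is $\sum_jw_j$. All our designs have bounded mass. Define
\[
\Gamma_w=\eta I+\sum_jw_jx_jx_j^T,\qquad y_i=\Gamma_w^{-1/2}x_i,\qquad \ell_i(w)=\|y_i\|^2 .
\]
The ridge leverage score $\ell_i(w)$ is large when the landmarks explain $x_i$ poorly. We say that $w$ \emph{covers} a set $J\subset[n]$ if
\begin{equation}\label{eq:cover}
\frac1{n^2}\sum_{i,j\in J}(y_i^Ty_j)^2\le Cd .
\end{equation}
Up to a change of constant, covering is inherited by any $w'$ with $\Gamma_{w'}\succeq c\Gamma_w$. It is also preserved under a bounded number of unions, because the left side of \eqref{eq:cover} equals $\|\frac1n\sum_{i\in J}y_iy_i^T\|_F^2$. The \emph{census} design $\one_J/n$ covers $J$, since in that case $\frac1n\sum_{i\in J}y_iy_i^T\preceq I$.

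Suppose that $w$ has $b$ landmarks, and let $A\in\R^{b\times d}$ have rows $\sqrt{w_j}\,x_j^T$. A \emph{survey} with $w$ takes the following fresh readings.
\begin{itemize}
\item For landmarks $j\le l$, average $\lceil abw_jw_l\rceil$ readings of $G_{jl}$ and multiply by $\sqrt{w_jw_l}$. This gives a symmetric matrix $W=AA^T+E$.
\item For each surveyed node $i$ and landmark $j$, average $\lceil aw_j\rceil$ readings of $G_{ij}$ and multiply by $\sqrt{w_j}$. This gives a vector $\phi_i=Ax_i+\xi_i$.
\item For each surveyed node $i$, average $a$ readings of $G_{ii}$. This gives $\hat g_i=G_{ii}+\varepsilon_i$.
\end{itemize}
Surveying $s$ nodes takes at most
\begin{equation}\label{eq:cost}
C(s+b)b+Can
\end{equation}
measurements. Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalues above $\eta$. Let $T$ be the inverse of $W$ on the range of $\Pi$, extended by zero. The survey returns
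\[
\hat G_{ij}=\phi_i^TT\phi_j,\qquad \hat D_{ij}=\hat g_i+\hat g_j-2\hat G_{ij},\qquad
\hat\ell_i=\|T\phi_i\|^2+|\hat g_i-\hat G_{ii}|/\eta .
\]

\subsection{Adaptive Landmark Approach}

We use three further operations.
\begin{itemize}
\item \emph{Sample.} Draw $j_1,\dots,j_N$ independently and uniformly from $[n]$. The \emph{$N$-sample of $R\subset[n]$} is the design $\frac1N\sum_{t:\,j_t\in R}\one_{j_t}$.
\item \emph{Test.} Survey with an $N$-sample of $R$, or with its compression. \emph{Flag} the nodes $i\in R$ with $\hat\ell_i>N$.
\item \emph{Compress.} Given $w$ of mass at most one, survey its own landmarks. Keep landmark $j$ independently with probability $\pi_j=\min\{1,C\log(2d)\,w_j(\hat\ell_j+d)\}$, and give it weight $w_j/\pi_j$. Call the result $\bar w$.
\end{itemize}
Testing and compressing each take one round. Sample sizes are rounded up. Algorithm~\ref{alg} is the four-round procedure, and its variants for fewer rounds appear in the proof of Theorem~\ref{th:noisy}.

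\begin{algorithm}[h]
\caption{Four-round landmark localization}\label{alg}
\begin{algorithmic}[1]
\State Let $w$ be a $\sqrt{dn}$-sample of $[n]$, and compress it to $\bar w$.
\State Test all nodes with $\bar w$, and let $F$ be the flagged set.
\State Compress the census design $v=\one_F/n$ to $\bar v$.
\State Survey all nodes with $\bar w+\bar v$, and return $\hat D$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:upper}

\subsection{Error Bound for Noisy EDM Completion}

\begin{theorem}[Noisy measurements]\label{th:noisy}
Let $\nu>0$ and $m\ge Cdn\big[(n/d)^{\alpha(k,d)}+\log(2d)\big]$. There is a polynomial-time $k$-round procedure with budget $m$ such that, for every point cloud, with probability at least $0.9$,
\[
\frac1n\|\hat D-D\|_F\le C\nu\sqrt{\frac{dn}{m}} .
\]
\end{theorem}

\begin{remark}
The same bound holds for the coordinate error used in \cite{ZLL}, which is $1/n$ times the Frobenius distance between centered Gram matrices. Double centering does not increase the Frobenius norm, and passing to the nearest positive semidefinite (PSD) matrix of rank at most $d$ at most doubles the error.
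\end{remark}

The proof uses three facts from Appendix~\ref{app:lemmas}. Each holds typically.
\begin{enumerate}
\item If $w$ covers $[n]$, surveying all nodes gives $\frac1n\|\hat D-D\|_F\le C\sqrt d\,\eta$ (Lemma~\ref{lem:final}).
\item If $N\ge d$, the test for an $N$-sample of $R$ flags at most $Cdn/N$ nodes, and the sample covers the unflagged nodes of $R$ (Lemma~\ref{lem:test}).
\item A compression has bounded mass and at most $Cd\log(2d)$ landmarks, and $\frac12\Gamma_w\preceq\Gamma_{\bar w}\preceq\frac32\Gamma_w$ (Lemma~\ref{lem:compress}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:noisy}]
By the first fact, it suffices to spend $k-1$ rounds finding a design that covers $[n]$ and has few landmarks. The last round surveys all nodes with it.

There are boundedly many surveys. For small $c_0$, the terms $Can$ in \eqref{eq:cost} therefore add up to at most $m/2$, and we count only the terms $(s+b)b$. A procedure that would exceed its budget stops instead. Put $\rho=n/d$.

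\textit{One round.} The census design of $[n]$ costs $Cn^2$.

\textit{Two rounds.} In round 1, test all nodes with a $\sqrt{dn}$-sample $w$ of $[n]$, and compress $w$. The flagged set $F$ has at most $C\sqrt{dn}$ nodes, and $\bar w+\one_F/n$ covers $[n]$. The total cost is at most $Cn\sqrt{dn}+Cdn\log(2d)$.

\textit{Four rounds.} In Algorithm~\ref{alg}, $\bar w$ covers $F^c$ and $\bar v$ covers $F$. Both $w$ and $v$ have at most $C\sqrt{dn}$ landmarks, so rounds 1 and 3 cost $Cdn$. Rounds 2 and 4 cost $Cdn\log(2d)$.

\textit{Three rounds.} Let
\[
N_1=d\rho^{1/5},\qquad N_2=d\rho^{2/5},\qquad N_3=d\rho^{4/5}.
\]
For $t=1,2$, let $w^t$ be an $N_t$-sample of $[n]$, with flagged set $F_t$. Let $w^3$ be an $N_3$-sample of $F_2$, with flagged set $F_3\subset F_2$. All draws are independent. To define these sets, imagine that each test has drawn the readings of every node. We pay for a node's readings only if, and when, we look at them.

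Typically,
\[
|F_1|\le Cd\rho^{4/5},\qquad |F_2|\le Cn\rho^{-2/5},\qquad |F_3|\le Cd\rho^{1/5},
\]
and by Markov's inequality $w^3$ has at most $Cd\rho^{2/5}$ landmarks.

In round 1, apply the first test to all nodes, and apply the second test to the $N_3$ nodes drawn for $w^3$. This determines $F_1$ and $w^3$ at cost $C(nN_1+N_3N_2)\le Cdn\rho^{1/5}$.

In round 2, apply the second and third tests to the nodes of $F_1$, and compress the three designs. This determines $F_1\cap F_3$ at cost $Cd\rho^{4/5}\cdot d\rho^{2/5}=Cdn\rho^{1/5}$.

The sets $F_1^c$, $F_2^c$, $F_2\setminus F_3$ and $F_1\cap F_3$ have union $[n]$. Hence
\[
\bar w^1+\bar w^2+\bar w^3+\one_{F_1\cap F_3}/n
\]
covers $[n]$. It has at most $Cd\log(2d)+Cd\rho^{1/5}$ landmarks, so round 3 is within the budget.

The remaining cases $(k,d)=(2,1),(3,2),(3,3)$ are proved in Appendix~\ref{app:low}. All other entries of the table follow by leaving rounds unused.
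\end{proof}

\subsection{Exact Completion without Noise}

\begin{theorem}[Exact measurements]\label{th:exact}
Let $\nu=0$ and $m\ge Cdn(n/d)^{\beta(k,d)}$. Some $k$-round procedure with budget $m$ returns $\hat D=D$ with probability at least $0.9$, for every point cloud.
\end{theorem}

\begin{proof}
Suppose that we know the diagonal of $G$ and its columns indexed by a set $B$. We can then find the set $F$ of nodes outside the span of $\{x_j:j\in B\}$, and express every other point as a combination of these vectors. This determines all entries of $G$ outside $F\times F$.

Among any $N+1$ vectors in $\R^d$, at most $d$ lie outside the span of the others. So if $B$ consists of $N$ uniform draws, exchangeability gives $\E|F|\le dn/(N+1)$.

With two rounds, take $N=d\rho^{1/3}$, read the columns $B$ and the diagonal, and then read $F\times F$. The typical cost is $Cdn\rho^{1/3}$. With three rounds, take $N=\sqrt{dn}$. First read $B\times B$ and select a basis of its span. Then read these at most $d$ columns and the diagonal, and finally read $F\times F$. The typical cost is $Cdn$. If $d=1$, read the diagonal and then one nonzero column, if there is one. With one round, measure all pairs.
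\end{proof}

\subsection{Uniform Error Bound}

\begin{theorem}[Uniform error]\label{th:unif}
Let the constants depend on $d$. Let $\nu>0$, $m\ge Cn$ and $\delta=\nu\sqrt{n/m}$. Then, for every $\zeta>0$,
\[
\mathfrak R_4^\infty(\zeta)\le C\delta\sqrt{\log n},\qquad
\mathfrak R_3^\infty(\zeta)\le C\sqrt{\zeta\delta}\,(\log n)^{1/4}.
\]
\end{theorem}

\begin{proof}
We read $O(n)$ entries of $G$, each $a$ times, and replace $\eta$ by $C\nu\sqrt{(\log n)/a}$. Typically, every average is within $\eta/(4d)$ of its mean. We form all surveys from these averages. For any design of mass at most $2d$ we then have $\|E\|\le\eta/2$, and the quantities $\chi_i$ of Lemma~\ref{lem:survey} are at most one. That lemma is deterministic, so readings may be reused.

Once all entries within a set $J$ have been read, we can find a design with $\ell_i\le C$ on $J$. Start from $w=0$, and $d$ times add unit weight to a node of $J$ with the largest $\hat\ell_i$. Lemmas~\ref{lem:survey} and~\ref{lem:greedy}, with $\Lambda=1$, give the claim.

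In round 1, do this for a set $J$ of $N=\sqrt n$ uniform draws, obtaining $w$. In round 2, survey all nodes with $w$, and let $F=\{i:\hat\ell_i>K\}$ for a large constant $K$.

Let $\mathcal L$ be the centered ellipsoid of least volume that contains the sampled points and the ball of radius $\sqrt\eta$. John's theorem \cite{John} gives two facts. First, $\mathcal L/\sqrt d$ lies in the symmetric convex hull of these sets. Hence $x^T\Gamma_w^{-1}x\le C$ on $\mathcal L$, and for large $K$ every node of $F$ lies outside $\mathcal L$. Second, $\mathcal L$ is determined by at most $d(d+1)/2$ contact points. By exchangeability, a further uniform draw lies outside $\mathcal L$ with probability at most $d^2/(N+1)$. So typically $|F|\le C\sqrt n$.

In round 3, read all entries within $F$ and find a design $w'$ with $\ell_i(w')\le C$ on $F$. In round 4, survey all nodes with $w+w'$. All scores are now bounded, and Lemma~\ref{lem:survey} bounds every error by $C\eta$.

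With only three rounds, use the direct readings on $F\times F$ and the survey of round 2 elsewhere. If $i\notin F$, then $\ell_i(w)\le C$, while $\ell_j(w)\le\zeta/\eta$ for every $j$. Lemma~\ref{lem:survey} bounds the error by $C(\sqrt{\zeta\eta}+\eta)$. Clipping the estimates to $[0,\zeta]$ reduces this to $C\sqrt{\zeta\eta}$.
\end{proof}

\subsection{Comparison and Discussion}

\subsubsection{Comparison with \cite{ZLL}}
Theorem~\ref{th:noisy} removes $\zeta$ from the bound of \cite{ZLL}. For $k\ge4$ it also replaces the condition $m\ge n\log n$ by $m\ge Cdn\log(2d)$. The price is control over the sampling, and Theorem~\ref{th:lower} shows that this price cannot be avoided.

\subsubsection{Comparison with adaptive matrix approximation}
Several of our tools are borrowed. A survey is a truncated form of landmark MDS \cite{dST}. Estimating leverage scores from a uniform sample, together with the leave-one-out bound in \eqref{eq:loo}, is due to Cohen \emph{et al.} \cite{CLMMPS}. Musco and Musco \cite{MM} applied it recursively to kernel matrices. Compression is leverage score sampling \cite{SS}. The procedure for $d\le2$ is a noisy form of randomly pivoted Cholesky \cite{CETW}, and we analyze it by comparison with volume sampling, following \cite{DV}.

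The adaptive completion methods of \cite{KS} assume an incoherent column space, and the noisy guarantees of \cite{BGN} depend on conditioning. The PSD algorithms of \cite{MM,MW,BCW} also handle matrices of full rank, using a recursion of logarithmic depth. Our contributions are the optimal dependence on the noise for every cloud, the three-round schedules, and the matching lower bounds.

\subsubsection{Comparison with other problems solved in rounds}
The three-round procedure of Theorem~\ref{th:exact} is an instance of Clarkson's sampling scheme \cite{Clarkson}. Black, Mazumdar and Saha \cite{BMS} showed that learning a partition into $d$ classes \emph{deterministically}, in a constant number $k$ of rounds, takes $\Theta(dn(n/d)^{1/(2^k-1)})$ pairwise queries. For $k=2$ this agrees with our exponent $\beta$. Our lower bounds allow randomization, and the exponents $1/2$, $1/5$ and $1/6$ arise only with noise.

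\section{Minimax Lower Bound}\label{sec:lower}

The obstruction involves two nodes. A node $z$ reaches far into a direction that the rest of the cloud does not use. A second node $u$ has a small coordinate $\pm t$ in that direction. The sign changes $D_{zu}$ by an amount of order $t$. The displacement changes the other distances from $u$ only by $t^2$, which the noise conceals. The procedure cannot find $u$, so it must measure $z$ against almost every node. Before its last round, it must therefore narrow $z$ down to about $m/n$ candidates. We prevent this by hiding $z$ among nested sets of decoys.

\begin{theorem}\label{th:lower}
For all $k,m\ge1$ and $1\le d\le n/2$:
\begin{enumerate}
\item[(a)] $\mathfrak R_k\ge c\nu\sqrt{dn/m}$;
\item[(b)] if $\nu\ge0$ and $m\le cdn(n/d)^{\beta(k,d)}$, then $\mathfrak R_k=\infty$;
\item[(c)] if $\nu>0$ and $m\le cdn(n/d)^{\alpha(k,d)}$, then $\mathfrak R_k=\infty$.
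\end{enumerate}
\end{theorem}

\begin{theorem}[Bounded clouds]\label{th:bounded}
Let $d\ge3$, $m\le cn^{7/6}$ and $0<\delta=\nu\sqrt{n/m}\le\zeta$. Then
\[
\mathfrak R_2^\infty(\zeta)\ge c\zeta,\qquad
\mathfrak R_3^\infty(\zeta)\ge c\sqrt{\zeta\delta},\qquad
\mathfrak R_k^\infty(\zeta)\ge c\delta\ \text{ for every }k .
\]
\end{theorem}

The construction also applies to low-rank approximation from exact entries, the problem studied in \cite{MW,BCW}. Write $K_d$ for a best rank-$d$ approximation of $K$.

\begin{corollary}\label{cor}
Let $4\le d\le n/2$, and let $Q$ be any finite number. Suppose that an algorithm reads $m$ exact entries of an arbitrary $n\times n$ PSD matrix $K$ in three rounds, and with probability at least $0.9$ returns $\hat K$ with $\|K-\hat K\|_F\le Q\|K-K_d\|_F$. Then $m\ge cn^{6/5}d^{4/5}$.
\end{corollary}

We use the chain rule for Kullback--Leibler divergence in the following form. If a procedure is run on two symmetric matrices $D$ and $D'$, the divergence between its transcripts is
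\begin{equation}\label{eq:kl}
\frac1{2\nu^2}\,\E_D\sum_{\text{measurements }\{i,j\}}(D_{ij}-D'_{ij})^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each case we give a random cloud on which every procedure fails with probability greater than $0.1$. The scale $R>0$ is arbitrary.

\textbf{Step 1: The decoys.}
Fix integers $h\ge1$ and $1\le L\le3$, and numbers $n/h\ge s_1\ge\dots\ge s_L>0$. Independently for each node, draw a \emph{branch} $\gamma_i$ uniformly from $[h]$. Draw also an independent \emph{depth} $\tau_i\in\{0,\dots,L\}$ with $\P\{\tau_i\ge l\}=hs_l/n$. Let $e_{\gamma,l}$ be $hL$ orthonormal vectors. A node of depth zero is placed at the origin. A node of branch $\gamma$ and depth $\tau\ge1$ is placed at
\[
R\Big(\sum_{1\le l<\tau}2^{-l/2}e_{\gamma,l}+2^{-(\tau-1)/2}e_{\gamma,\tau}\Big).
\]
All these vectors have norm $R$, and different branches are orthogonal. Within a branch, the inner product of nodes of different depths depends only on the smaller depth.

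Two distinct nodes are \emph{$l$-linked} if they share a branch and both have depth at least $l$. A node is \emph{exposed} once it has been measured against a node $L$-linked to it.

Let $\P^*$ be the law obtained by choosing a node $z$ uniformly and setting $\tau_z=L$. For any events $\mathcal A_1,\dots,\mathcal A_n$,
\begin{equation}\label{eq:palm}
\P^*(\mathcal A_z)=\frac1{hs_L}\sum_i\P(\mathcal A_i,\ \tau_i=L).
\end{equation}

\textbf{Step 2: The probability of exposure.}
Let $p_j$ be the $\P^*$-probability that $z$ is exposed within $j$ rounds. We claim that
\begin{equation}\label{eq:expose}
p_1\le\frac{2ms_L}{n^2},\qquad
p_2\le\frac{6ms_1}{n^2}+\frac{2ms_{L-1}s_L}{n^2}+\frac{4ms_L}{h^2s_1s_{L-1}}\quad(L\ge2).
\end{equation}
Fix the private randomness and the sequence of noise values. The pairs of round 1 then form a fixed graph $\mathcal G$, in which $z$ has at most $2m/n$ neighbors on average. Each is $L$-linked to $z$ with probability $s_L/n$. This gives the bound on $p_1$.

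Call $i$ \emph{clean} if $\tau_i\ge1$, at most $h/2$ of its neighbors in $\mathcal G$ have positive depth, and none of those is in its branch. Call $j$ \emph{hidden} if $\tau_j\ge L-1$ and no neighbor in $\mathcal G$ is $(L-1)$-linked to it.

By Markov's inequality and a union bound, $z$ fails to be clean with probability at most $(4+2)ms_1/n^2$. Next consider the event that some edge of $\mathcal G$ avoids $z$, has both ends in the branch of $z$, and has one end of depth $L$ and the other of depth at least $L-1$. Its probability is at most $2ms_{L-1}s_L/n^2$. Outside these two events, $z$ is clean, and every node $L$-linked to $z$ is hidden and not adjacent to $z$ in $\mathcal G$.

Now work under $\P$, and fix an ordered pair $(i,j)$ of distinct nodes that are not adjacent in $\mathcal G$. Condition on the labels of all other nodes, on $\gamma_j$, and on the event that $i$ is clean and $j$ is hidden. By Step 1, the answers of round 1 do not depend on the remaining variables $\gamma_i,\tau_i,\tau_j$. So the list of round 2 is determined.

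These three variables are conditionally independent. The branch $\gamma_i$ is uniform on at least $h/2$ values, and the depths are conditioned only on $\tau_i\ge1$ and $\tau_j\ge L-1$. Hence $i$ and $j$ are $L$-linked with conditional probability at most
\[
\frac2h\cdot\frac{s_L}{s_1}\cdot\frac{s_L}{s_{L-1}} .
\]
Round 2 contains at most $2m$ ordered pairs. Summing over $(i,j)$ and using \eqref{eq:palm} gives the last term of \eqref{eq:expose}.

\textbf{Step 3: The parameters.}
Put $\kappa=n/h$ and choose the parameters as follows.
\[
\begin{array}{l|c|c|c|c}
\text{case} & L & h & (s_1,\dots,s_L) & m\le\\ \hline
\text{(b), }k=2,\ d\ge2 & 2 & \lfloor d/2\rfloor & (\kappa^{2/3},1) & chn\kappa^{1/3}\\
\text{(c), }k=2,\ d\ge2 & 1 & d-1 & (\kappa^{1/2}) & chn\kappa^{1/2}\\
\text{(c), }k=3,\ d=3 & 2 & 1 & (\kappa^{2/3},\kappa^{1/6}) & chn\kappa^{1/6}\\
\text{(c), }k=3,\ d\ge4 & 3 & \lfloor(d-1)/3\rfloor & (\kappa^{4/5},\kappa^{3/5},\kappa^{1/5}) & chn\kappa^{1/5}
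\end{array}
\]
In each row $h$ is comparable to $d$. Substituting into \eqref{eq:expose} shows that $p_2\le12c$ in the first row. In the other rows,
\begin{equation}\label{eq:small}
p_{k-1}\le12c,\qquad \frac{m}{hs_Ln}\le c,\qquad hL<d .
\end{equation}

\textbf{Step 4: Proof of (b).}
Let $k=2$ and $d\ge2$. Draw the cloud from $\P^*$, and form a second cloud by negating the coordinate of $x_z$ along $e_{\gamma_z,2}$. If $z$ is not exposed, the two runs give the same output. With probability $1-(1-1/n)^{n-1}\ge1/2$, some node is $2$-linked to $z$. The two EDMs then differ by $2R^2$ in an entry. On a random one of the two clouds, some entry thus has error at least $R^2$ with probability at least $(1/2-12c)/2>0.1$. Now let $R\to\infty$.

For $k=1$, place two random nodes at $Re_1$ and $\pm Re_1$, and all others at the origin. The sign can be seen only by measuring that pair, which has probability at most $m/\binom n2$.

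It remains to treat $m\le dn/10$ for arbitrary $k$. Draw the points independently from $N(0,R^2I)$, and choose $z$ uniformly. With probability at least $4/5$, the node $z$ occurs in fewer than $d$ measurements. On this event, let $V\ne\R^d$ be the span of the points measured against $z$, and negate the component of $x_z$ orthogonal to $V$. This map preserves the transcript. With the other points and all other randomness fixed, it is a piecewise orthogonal involution, so it also preserves probability. Almost surely it changes the EDM, by at least $R^2$ times a positive random variable whose law depends only on $n$ and $d$ (take the minimum over the finitely many possible $V$). As $R\to\infty$, any fixed error level is therefore exceeded with probability at least $2/5-o(1)$.

\textbf{Step 5: Proof of (c).}
Where $\alpha=\beta$, part (b) applies. Otherwise use Step 3. Draw the cloud from $\P^*$, call its EDM $D$, and choose $u\ne z$ uniformly. Since $hL<d$, there is a unit vector $e_*$ orthogonal to all $e_{\gamma,l}$. Form two new clouds by replacing $e_{\gamma_z,L}$ with $e_*$ in $x_z$, and adding $\pm te_*$ to $x_u$. Here $t^2=c\nu\sqrt{n/m}$. Call their EDMs $D^\pm$.

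Let $D^0$ be $D$ with $t^2$ added to the off-diagonal entries in row and column $u$. Then:
\begin{itemize}
\item $D^\pm$ and $D^0$ differ only at $\{z,u\}$ and at $L$-linked pairs containing $z$;
\item $D^+$ and $D^-$ differ only at $\{z,u\}$, and there by $4Rt\,2^{-(L-1)/2}\ge2Rt$.
\end{itemize}

Let $\mathcal B$ be the event that $z$ is not exposed within $k-1$ rounds and that $\{z,u\}$ is never measured. In the run on $D$, \eqref{eq:palm} shows that $z$ occurs in at most $2m/(hs_L)$ measurements on average. This run does not depend on $u$. By \eqref{eq:small},
\[
\P_D(\mathcal B)\ge1-p_{k-1}-\frac{2m}{hs_L(n-1)}\ge1-16c .
\]
In the same run, $u$ occurs in at most $2m/(n-1)$ measurements on average. By \eqref{eq:kl}, the average divergence between the runs on $D$ and $D^0$ is at most $2c^2$. Pinsker's inequality gives $\P_{D^0}(\mathcal B)\ge1/2$ for small $c$.

Run the procedure on $D^0$, $D^+$ and $D^-$ with the same randomness and noise. If $\mathcal B$ occurs for $D^0$, the three runs agree for $k-1$ rounds and submit the same last list. That list omits $\{z,u\}$, so the runs on $D^+$ and $D^-$ give the same output. For a random sign, the error at $\{z,u\}$ is thus at least $Rt$ with probability at least $1/4$. Since $t$ does not depend on $R$, the risk is infinite.

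\textbf{Step 6: Proof of (a).}
Assume $\nu>0$. Place $n_0=\lfloor n/(2d)\rfloor$ nodes at each of $Re_1,\dots,Re_d$. Place every remaining node $i$ at $\theta_i/R$, where the $\theta_{il}\in\{\pm\sigma\}$ are independent and uniform, and $\sigma=c\nu\sqrt{dn/m}$. There are at least $dn/2$ signs.

Flipping $\theta_{il}$ changes the $n_0$ squared distances from $i$ to the nodes at $Re_l$ by $4\sigma$. It changes any other squared distance by at most $4\sigma^2/R^2$. Each measurement is of the first kind for at most one sign. By \eqref{eq:kl}, the divergence caused by a flip, averaged over $\theta$ and $(i,l)$, is at most $16c^2+o(1)$ as $R\to\infty$.

For small $c$, Pinsker's inequality shows that any estimate of the signs has an expected error fraction of at least $0.45$. The fraction is therefore at least $1/4$ with probability greater than $0.1$. Estimate each sign from $\hat D$ by least squares on its $n_0$ entries. A wrong sign contributes at least $4n_0\sigma^2$ to $\|\hat D-D\|_F^2$. Since $n_0\ge n/(4d)$, the total is at least $n^2\sigma^2/8$.
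\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Use Steps 4 and 5 in a three-dimensional subspace, with $R=\sqrt\zeta/4$. Since $t^2=c\delta\le\zeta/4$, all clouds have diameter at most $2R+t\le\sqrt\zeta$. The errors $R^2$ and $Rt$ give the first two bounds. For the third, compare the cloud with all nodes at the origin to the cloud in which one random node is moved by $t$. The average divergence is at most $c^2$, and some entry differs by $t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Step 2 uses only that an answer depends on the norms and the inner product of the nodes involved. It therefore applies to Gram entries, including diagonal ones. Let $G$ and $G^\pm$ be the Gram matrices of the clouds in Step 5, with $R=1$ and arbitrary $t>0$. Put
\[
K^0=G+t^2I,\qquad K^\pm=G^\pm+t^2(I-\one_u\one_u^T).
\]
These matrices are PSD. They differ in the same positions as $D^0$ and $D^\pm$, and $K^0$ does not depend on $u$. If $m\le cn^{6/5}d^{4/5}$, the coupling of Step 5 gives an error of at least $t/2$ with probability at least $1/4$. But $\|K^\pm-K_d^\pm\|_F\le t^2\sqrt n$. Small $t$ gives a contradiction.
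\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, for every dimension and number of rounds, how many measurements are needed to localize every point cloud with error proportional to the noise. Once this is possible at all, the optimal rate $\nu\sqrt{dn/m}$ is attainable with a comparable budget. Four rounds reach it from $O(dn\log(2d))$ measurements, while for fixed $d\ge3$ three rounds need polynomially more. We do not know whether the factor $\log(2d)$ is necessary. Our procedures also require that any pair can be measured, with fresh noise each time, so they do not cover limited radio range or persistent errors.

\appendices

\section{Lemmas Used for Proof of Theorem~\ref{th:noisy}}\label{app:lemmas}

Call a survey \emph{sound} if $\|E\|\le\eta/2$. The upper entries of $E$ are independent centered Gaussians of variance at most $\nu^2/(ab)$. The standard norm bound for such matrices \cite[Sec.~4.4]{Ver} gives $\E\|E\|\le C\nu/\sqrt a$. By \eqref{eq:eta}, soundness is typical. In a sound survey, Weyl's inequality shows that $\Pi$ has rank at most $d$. Put
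\[
u_i=(y_i,\ \Pi\xi_i/\eta),\qquad \chi_i=\|\Pi\xi_i\|^2/\eta^2+|\varepsilon_i|/\eta .
\]
Given the design and $E$, the $\varepsilon_i$ and the coordinates of the $\xi_i$ are independent centered Gaussians of variance at most $\eta^2$. In a sound survey we thus have, conditionally,
\begin{equation}\label{eq:chi}
\E e^{\chi_i/4}\le e^{2d},\qquad \E\chi_i^4\le Cd^4 .
\end{equation}
Below, expectations are restricted to the event that the survey is sound and that earlier steps have succeeded.

\begin{lemma}[Survey]\label{lem:survey}
In a sound survey there is a matrix $M$ with $\|M\|\le C$ such that, for all surveyed $i,j$,
\[
G_{ij}-\hat G_{ij}=\eta\,u_i^TMu_j,\qquad
\hat\ell_i\le C(\ell_i+\chi_i),\qquad \ell_i\le C(\hat\ell_i+\chi_i).
\]
\end{lemma}

\begin{proof}
From $AA^T=W-E$ we get
\[
\|T\|\le1/\eta,\qquad\|T^{1/2}A\|^2\le3/2,\qquad\|(I-\Pi)A\|^2\le3\eta/2 .
\]
The minimum of $\|x_i-A^Tp\|^2+\eta\|p\|^2$ over $p$ equals $\eta\ell_i$. It is attained at $p_i=A\Gamma_w^{-1}x_i$, with residual $s_i=\eta\Gamma_w^{-1}x_i$. Define
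\[
v_i=T\phi_i,\qquad r_i=x_i-A^Tv_i,\qquad q_i=T^{1/2}(As_i-Ep_i+\Pi\xi_i).
\]
Since $\phi_i=(W-E)p_i+As_i+\xi_i$, we have
\[
v_i=\Pi p_i+T^{1/2}q_i,\qquad r_i=s_i+A^T(I-\Pi)p_i-A^TT^{1/2}q_i .
\]
By the three norm bounds, $q_i/\sqrt\eta$, $v_i$ and $r_i/\sqrt\eta$ are images of $u_i$ under linear maps of norm at most $C$. These maps do not depend on $i$. Expanding $r_i^Tr_j$ and using $TWT=T$ gives
\begin{equation}\label{eq:id}
G_{ij}-\hat G_{ij}=r_i^Tr_j-v_i^T\Pi\xi_j-v_j^T\Pi\xi_i+v_i^TEv_j .
\end{equation}
This proves the first two assertions. For the third, minimality gives $\eta\ell_i\le\|r_i\|^2+\eta\|v_i\|^2$. Identity \eqref{eq:id} with $j=i$ gives
\[
\|r_i\|^2\le|\hat g_i-\hat G_{ii}|+\eta\chi_i+\tfrac32\eta\|v_i\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Completion]\label{lem:final}
If $w$ covers $[n]$, a survey of all nodes typically gives $\frac1n\|\hat D-D\|_F\le C\sqrt d\,\eta$.
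\end{lemma}

\begin{proof}
Let $U=(Y\ \Xi)$ have rows $u_i^T$. Lemma~\ref{lem:survey} and H\"older's inequality for Schatten norms give
\[
\|G-\hat G\|_F\le C\eta\|UU^T\|_F\le C\eta\big(\|YY^T\|_F+\|\Xi\Xi^T\|_F\big).
\]
Here $\|YY^T\|_F^2\le Cdn^2$ by \eqref{eq:cover}, and $\E\|\Xi\Xi^T\|_F^2\le dn^2+3d^2n$. The errors $\varepsilon_i$ add at most $Cn^2\eta^2$ to the expected squared error of $\hat D$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Test]\label{lem:test}
Fix $R\subset[n]$ and $N\ge d$, and let $w$ be an $N$-sample of $R$. Survey with a design $w'$, possibly depending on $w$, such that $\frac12\Gamma_w\preceq\Gamma_{w'}\preceq\frac32\Gamma_w$. Let $F=\{i\in R:\hat\ell_i>N\}$. Typically, $|F|\le Cdn/N$ and $w$ covers $R\setminus F$.
\end{lemma}

\begin{proof}
Take $y_i$ and $\ell_i$ relative to $w$, and replace $x_i$ by zero for $i\notin R$. Put $\omega_i=(1+\ell_i/N)^{-1}$. We first show that
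\begin{equation}\label{eq:loo}
\E\,\frac1n\sum_i\omega_i\ell_i\le d,\qquad
\E\,\frac1{n^2}\sum_{i,j}\omega_i^2\omega_j^2(y_i^Ty_j)^2\le d .
\end{equation}
Append one or two further uniform draws to the sample, and let $Z$ have the corresponding vectors as rows. The matrix $P=Z(Z^TZ+N\eta I)^{-1}Z^T$ satisfies $\|P\|_F^2\le\tr P\le d$.

With one further draw $i$, the Sherman--Morrison formula shows that the last diagonal entry of $P$ is $\omega_i\ell_i/N$. By exchangeability its mean is at most $d/(N+1)$.

With two further draws $i,j$, the last $2\times2$ block of $P$ is $I-(I+H)^{-1}$, where $H$ is the Gram matrix of $y_i/\sqrt N$ and $y_j/\sqrt N$. Its off-diagonal entry has absolute value
\[
\frac{|H_{12}|}{\det(I+H)}\ge\frac{\omega_i\omega_j|y_i^Ty_j|}{N}.
\]
By exchangeability its mean square is at most $d/((N+1)(N+2))$. This proves \eqref{eq:loo}.

Now condition on $w$, $w'$ and $E$. Lemma~\ref{lem:survey} and \eqref{eq:chi} give
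\[
\P\{i\in F\}\le\min\{1,C(\ell_i+d)/N\}\le C(\omega_i\ell_i+d)/N .
\]
If $i\in R\setminus F$, the same lemma gives $1\le C\omega_i(1+\chi_i/N)$. Since $N\ge d$, it follows from \eqref{eq:chi} that $\P\{i,j\in R\setminus F\}\le C\omega_i^2\omega_j^2$, also when $i=j$. Both assertions now follow from \eqref{eq:loo} and Markov's inequality.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $w$ have mass at most one. Typically, $\bar w$ has mass at most $C$, has at most $Cd\log(2d)$ landmarks, and satisfies $\frac12\Gamma_w\preceq\Gamma_{\bar w}\preceq\frac32\Gamma_w$.
\end{lemma}

\begin{proof}
We have $\sum_jw_jy_jy_j^T\preceq I$, so $\sum_jw_j\ell_j\le d$. Given the survey, $\E\bar w_j=w_j$. Lemma~\ref{lem:survey} and \eqref{eq:chi} give $\E\sum_j\pi_j\le Cd\log(2d)$. Markov's inequality proves the first two assertions.

It remains to show that $\|\sum_j(\bar w_j-w_j)y_jy_j^T\|\le1/2$. Let $B=\{j:\chi_j>Kd\}$ for a large constant $K$. By \eqref{eq:chi},
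\[
\E\sum_{j\in B}(w_j+\bar w_j)\ell_j\le2d\,e^{2d-Kd/4}.
\]
So the terms with $j\in B$ typically contribute at most $1/4$.

For $j\notin B$, Lemma~\ref{lem:survey} gives $\ell_j\le CK(\hat\ell_j+d)$. Terms with $\pi_j=1$ vanish. Given the survey, the other terms are independent and centered, and have norm at most $w_j\ell_j/\pi_j\le\vartheta:=c/\log(2d)$. Here $c$ can be made arbitrarily small by enlarging the constant in $\pi_j$. Their second moments sum to at most $\vartheta I$. The matrix Bernstein inequality \cite{Tropp} bounds the probability that their sum has norm above $1/4$ by $2d\exp(-1/(40\vartheta))$.
\end{proof}

\section{Proof of Theorem~\ref{th:noisy} in Low Dimensions}\label{app:low}

\subsection{The Line and the Plane}

Let $d\le2$ and $k=d+1$. Start with $w^0=0$. In round $t\le d$, survey all nodes with $w^{t-1}$, draw $q_t=i$ with probability proportional to $1+\hat\ell_i$, and set $w^t=w^{t-1}+\one_{q_t}$. We show that $w^d$ typically covers $[n]$.

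Let $\mathcal A_t$ be the typical event that survey $t$ is sound and has $\sum_i\chi_i\le Cn$. On this event, Lemma~\ref{lem:survey} gives $\sum_i(1+\hat\ell_i)\ge c\sum_i(1+\ell_i)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\frac1{n\eta}\sum_ix_ix_i^T$. The matrix $\eta\Gamma_{w^{t-1}}^{-1}$ dominates a projection of corank at most $t-1$. Hence $\frac1n\sum_i\ell_i(w^{t-1})\ge\lambda_t$, and, given the past,
\[
\P\{q_t=i,\ \mathcal A_t\}\le C\,\frac{1+\ell_i(w^{t-1})}{n(1+\lambda_t)} .
\]
Adding $x_ix_i^T$ to $\Gamma_w$ multiplies its determinant by $1+\ell_i(w)$. For independent uniform $j_1,\dots,j_{d+1}$ we therefore get
\[
\E\Big[\one_{\mathcal A_1\cap\dots\cap\mathcal A_d}\,\frac1n\sum_i\big(1+\ell_i(w^d)\big)\Big]
\le C\,\frac{\E\det\big(I+\eta^{-1}\sum_{t\le d+1}x_{j_t}x_{j_t}^T\big)}{\det(I+\Sigma)} .
\]
The numerator equals $1+2\tr\Sigma$ if $d=1$, and $1+3\tr\Sigma+6\det\Sigma$ if $d=2$. So typically $\frac1n\sum_i\ell_i(w^d)\le C$, which implies \eqref{eq:cover}.

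\subsection{Three Dimensions}

Say that $w$ \emph{controls $t$ directions of $J$ at level $\Lambda$} if some $t$-dimensional subspace $V$ satisfies
\[
(f^Tx_i)^2\le C\Lambda\,f^T\Gamma_wf\qquad(f\in V,\ i\in J).
\]
For $t=d$ this says that $\ell_i(w)\le C\Lambda$ on $J$.

\begin{lemma}[Greedy step]\label{lem:greedy}
Suppose that $w$ controls $t<d$ directions of $J$ at level $\Lambda$. Suppose also that $q\in J$ satisfies $\ell_i(w)\le C(\Lambda+\ell_q(w))$ for all $i\in J$. Then $w+\one_q/\Lambda$ controls $t+1$ directions of $J$ at level $\Lambda$, with a larger constant.
\end{lemma}

\begin{proof}
Change coordinates so that $\Lambda\Gamma_w=I$. For a constant $K$ and all $i\in J$, the projection of $x_i$ on $V$ then has norm at most $K$, and $\|x_i\|\le K(1+\|x_q\|)$. If $\|x_q\|\le2K$, all these vectors are bounded, and every direction is already controlled.

Otherwise, let $e$ be the unit vector along the component of $x_q$ orthogonal to $V$. Then $e^Tx_q\ge\|x_q\|/2$. Take $f=f_0+\mu e$ with $f_0\in V$ and $\|f\|^2+(f^Tx_q)^2\le1$. We have $\|f_0\|\le1$, $|\mu|\le1$ and $|\mu|\,\|x_q\|\le2(1+K)$. Hence $|f^Tx_i|\le2K+2K(1+K)$ on $J$.
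\end{proof}

Now let $k=d=3$ and $m\ge Cn^{7/6}$. We may assume that $n$ is large, since otherwise the one-round procedure applies. Put $\Lambda=\lceil n^{1/3}\rceil$. By \eqref{eq:chi}, typically all $\chi_i\le C\log n$ in every survey. Lemma~\ref{lem:survey} then shows that $\Lambda+\hat\ell_i$ and $\Lambda+\ell_i$ are within a constant factor of each other.

\textit{Round 1.} Obtain $\hat g_i$ for all nodes, and let $S$ consist of the $\lceil Cn^{2/3}\rceil$ nodes with the largest values. Take a $\Lambda$-sample $w$ of $[n]$ and compress it. Survey with $w$ an independent sample $I_0$ of $n^{5/6}$ uniform nodes. This costs $Cn^{7/6}$. Typically $I_0\setminus S$ is nonempty, and we let $q$ maximize $\hat\ell_i$ on it.

Typically some landmark $j$ of $w$ lies in $S$. Then, for $i\notin S$,
\[
\|x_i\|^2\le\|x_j\|^2+C\eta\Lambda\le C\Lambda\|\Gamma_w\|.
\]
So $w$, and hence $\bar w$, controls one direction of $S^c$ at level $\Lambda$, namely the top eigenvector of $\Gamma_w$.

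\textit{Round 2.} Survey all nodes with $\bar w$, and again with $\bar w+\one_q/\Lambda$. Using the first of these surveys, set
\[
P=\{i\notin S:\ \Lambda+\hat\ell_i>K(\Lambda+\hat\ell_q)\},\qquad J=[n]\setminus(S\cup P).
\]
For a large constant $K$, every $i\in P$ satisfies $\ell_i(w)>\max_{j\in I_0\setminus S}\ell_j(w)$. By exchangeability, the expected number of such nodes outside $S$ is at most $n^{1/6}$. Typically, therefore, $|P|\le Cn^{1/6}$.

By Lemma~\ref{lem:greedy}, $\bar w+\one_q/\Lambda$ controls two directions of $J$. Let $q'\in J$ have the largest estimated score in the second survey. A second application shows that $w^*=\bar w+(\one_q+\one_{q'})/\Lambda$ controls all three directions. Thus
\[
\ell_i(w^*)\le C\min\{\Lambda,\ell_i(w)\}\qquad(i\in J).
\]
By the first inequality in \eqref{eq:loo}, typically $\frac1n\sum_{i\in J}\ell_i(w^*)\le C$. So $w^*$ covers $J$.

In the same round, take an $n^{5/6}$-sample $v$ of $S$, test the nodes of $S$ with it, and compress it. Typically $v$ has at most $Cn^{1/2}$ landmarks, so this costs $Cn^{7/6}$. By Lemma~\ref{lem:test}, the flagged set $F$ has at most $Cn^{1/6}$ nodes, and $\bar v$ covers $S\setminus F$.

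\textit{Round 3.} The design $w^*+\bar v+\one_{P\cup F}/n$ covers $[n]$ and has at most $Cn^{1/6}$ landmarks. Surveying all nodes with it costs $Cn^{7/6}$, and Lemma~\ref{lem:final} completes the proof.

\end{document}
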